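# A Short Proof of Global Convergence of the Modified Spectral FR Conjugate Gradient Method Without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Du and Chen showed that the modified spectral FR method with the Sun–Zhang step length satisfies $\liminf\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof that rests on a one-step inequality for a nonnegative potential. It uses neither the Zoutendijk condition nor any other series. It requires only that the continuously differentiable objective be bounded below and have a Lipschitz gradient on the level set itself. It also shows that $\|g_k\|^2$ is infinitely often at most a fixed multiple of the remaining decrease of the objective.

**Key words:** Unconstrained optimization; conjugate gradient method; potential function; global convergence

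## 1 Introduction

Conjugate gradient methods store only a few vectors, which makes them a standard tool for the problem

$$
\min_{x\in\mathbb R^n} f(x) \tag{1}
$$

when $n$ is large. Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, $g=\nabla f$, $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm. The iterates have the form

$$
x_{k+1}=x_k+\alpha_kd_k. \tag{2}
$$

Fletcher and Reeves (FR) [1] take $d_0=-g_0$ and $d_k=-g_k+\beta_k^{FR}d_{k-1}$, with

$$
\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}. \tag{3}
$$

Convergence of their method is due to Zoutendijk [2] for exact line search and to Al-Baali [3] for a strong Wolfe line search. Dai and Yuan [4] found another parameter for which the standard Wolfe conditions suffice.

Sun and Zhang [5] replaced the line search by the formula

$$
\alpha_k=-\frac{\delta\,g_k^Td_k}{\|d_k\|_{Q_k}^2},\qquad \|d\|_{Q_k}^2=d^TQ_kd,\qquad 0<\delta<\frac{\nu_{\min}}{\mu}. \tag{4}
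$$

Here $\mu$ is a Lipschitz constant of $g$, and $\nu_{\min},\nu_{\max}$ are positive constants such that the matrices $Q_k$ satisfy

$$
\nu_{\min}\|d\|^2\le d^TQ_kd\le\nu_{\max}\|d\|^2\qquad\text{for all } d\in\mathbb R^n \text{ and } k\ge0.
$$

In another line of work, Birgin and Martínez [6] put a spectral factor in front of the gradient. Zhang, Zhou and Li [7] chose such a factor for the FR method so that every direction is a descent direction:

$$
d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_k^{FR}d_{k-1}\quad(k\ge1), \tag{5}
$$

$$
\theta_k=\frac{d_{k-1}^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}. \tag{6}
$$

Du and Chen [8] combined (4) with (5) and proved that $\liminf\|g_k\|=0$.

The shortest earlier proofs that we know for methods of this type are those of [4, 7, 8], and they share one scheme. The Zoutendijk series $\sum(g_k^Td_k)^2/\|d_k\|^2$ is first shown to converge. One then supposes that $\|g_k\|\ge\epsilon$, derives and unrolls a recursion for the reciprocals of its terms, and obtains a contradiction from the harmonic series. Later work on manifolds [9] and on vector optimization [10] keeps this scheme.

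This paper proves the theorem of Du and Chen without it. We multiply the remaining decrease of $f$ by $\|d_k\|^2/\|g_k\|^4$ and read the theorem from the change of this product in one step.

Section 2 contains the algorithm and two lemmas, and Section 3 contains the theorem. Section 4 compares the proof with earlier ones and records the origin of its ingredients.

## 2 Algorithm and lemmas

Let $L=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$.

**Assumption**

(i) $f$ is bounded below on $L$.

(ii) There is $\mu>0$ such that $\|g(x)-g(y)\|\le\mu\|x-y\|$ for all $x,y\in L$.

In [8], $L$ is bounded and (ii) holds on a neighborhood of $L$. A bounded $L$ is compact, so those hypotheses imply ours.

**Algorithm** (Du and Chen [8])

**Step 0.** Choose $x_0\in\mathbb R^n$ and put $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise form $d_k$ from (5).

**Step 2.** Form $\alpha_k$ from (4) and $x_{k+1}$ from (2).

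**Step 3.** Increase $k$ by one and return to Step 1.

The Algorithm stops only at a stationary point, so from now on we suppose that $g_k\ne0$ for all $k$. Put

$$
u_k=\frac{d_k}{\|g_k\|^2},\qquad q=\frac{\mu\delta}{\nu_{\min}}\in(0,1),\qquad c=\frac{(1-q)\delta}{\nu_{\max}}>0.
$$

**Lemma 1** *We have $g_k^Tu_k=-1$ for $k\ge0$, and*

$$
\|u_k\|^2\le\|u_{k-1}\|^2+\frac1{\|g_k\|^2}\qquad\text{for } k\ge1. \tag{7}
$$

**Proof.** In terms of $u_k$, formulas (5) and (6) read

$$
u_k=u_{k-1}-\theta_k\frac{g_k}{\|g_k\|^2},\qquad \theta_k=(g_k-g_{k-1})^Tu_{k-1}.
$$

Hence $g_k^Tu_k=g_k^Tu_{k-1}-\theta_k=g_{k-1}^Tu_{k-1}$, and this common value is $g_0^Tu_0=-1$. So the component of $u_k$ along $g_k$ has length $1/\|g_k\|$. Its component orthogonal to $g_k$ equals that of $u_{k-1}$, and thus has length at most $\|u_{k-1}\|$. Pythagoras' theorem gives (7). ∎

In particular $g_k^Td_k<0$, so each $\alpha_k$ is well defined and positive.

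**Lemma 2** *Under Assumption (ii), for every $k\ge0$,*

$$
f(x_{k+1})\le f(x_k)-\frac{c}{\|u_k\|^2}. \tag{8}
$$

**Proof.** Since $x_0\in L$ and (8) keeps the next iterate in $L$, we may suppose that $x_k\in L$. By (4) and Lemma 1,

$$
x_{k+1}=x_k+t_ku_k,\qquad t_k=\frac{\delta}{u_k^TQ_ku_k}.
$$

The function $\varphi(t)=f(x_k+tu_k)$ has $\varphi'(0)=-1$. We claim that $\varphi'<q-1$ on $[0,t_k)$. Otherwise there is a first $t\in(0,t_k)$ with $\varphi'(t)=q-1$. Then $\varphi$ decreases on $[0,t]$, so $x_k+tu_k\in L$, and (ii) gives the contradiction

$$
q=\varphi'(t)-\varphi'(0)\le\mu t\|u_k\|^2<\mu t_k\|u_k\|^2\le q.
$$

Therefore $f(x_k)-f(x_{k+1})\ge(1-q)t_k\ge c/\|u_k\|^2$. ∎

## 3 Convergence analysis for the algorithm

**Theorem 3** *Let the Assumption hold, and let the Algorithm generate an infinite sequence. Then $f(x_k)$ decreases to a finite limit $f_\infty$, and*

$$
\|g_k\|^2\le\frac2c\,\bigl(f(x_k)-f_\infty\bigr)\qquad\text{for infinitely many } k. \tag{9}
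$$

*In particular,*

$$
\liminf_{k\to\infty}\|g_k\|=0.
$$

**Proof.** The limit exists by (8) and (i). Put $r_k=f(x_k)-f_\infty\ge0$ and $V_k=r_k\|u_k\|^2$. Applying (7) and then (8), we get for $k\ge1$

$$
V_k\le r_k\|u_{k-1}\|^2+\frac{r_k}{\|g_k\|^2}\le V_{k-1}-c+\frac{r_k}{\|g_k\|^2}. \tag{10}
$$

A nonnegative sequence cannot fall by $c/2$ or more at every step from some index on. So $r_k/\|g_k\|^2\ge c/2$ for infinitely many $k$, which is (9). Since $r_k\to0$, the last assertion follows. ∎

## 4 Discussion

**(1) Meaning of the potential.** The number $V_k/c$ is the remaining decrease $r_k$ divided by the decrease $c/\|u_k\|^2$ guaranteed at step $k$. It counts how many more steps the method could afford at its present pace. By (10), each iteration uses up one of these steps, while a slowing of the pace gives back at most $r_k/(c\|g_k\|^2)$. The count never becomes negative, so the gradient must be small infinitely often.

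**(2) Comparison with the earlier proof.** The proof of [8] has six stages, which change as follows.

| Stage in [8] | Present proof |
|---|---|
| Inductive computation of $g_k^Td_k$ | $g_k^Tu_k$ is conserved, in one line |
| Decrease of $f$ in one step | Lemma 2 |
| Squaring (5), dividing by $(g_k^Td_k)^2$, and completing a square in $\theta_k$ | Pythagoras' theorem, with no computation |
| Summing the decreases to get the Zoutendijk condition | Not needed |
| Supposing $\Vert g_k\Vert\ge\epsilon$ and unrolling the recursion to get a growth bound | Not needed |
| Comparison with the harmonic series | Replaced by (10) and $V_k\ge0$ |

The shorter proof also has weaker hypotheses and gives the additional estimate (9). Moreover, Lemma 2 settles a point that [8] passes over. There, the Lipschitz inequality is applied at a point of $[x_k,x_{k+1}]$ that has not been shown to lie in the neighborhood where the inequality is assumed.

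**(3) Origin of the ingredients.** The relations in both lemmas are known, and we have reproved them so that no cited result is needed.

- In unscaled notation, Lemma 1 appears in [7, 8], and the analogue of (7) appears in [4]. Splitting a direction into parts parallel and orthogonal to the gradient is a familiar way to secure descent; see Cheng [11].
- Estimate (8) comes from [5, 8]. Our proof of it adapts the usual argument for the existence of steps satisfying the conditions of Wolfe [12].
- Dividing a remainder by the current term, as in $V_k$, is a classical device connected with Kummer's test; see Tong [13].

Our contribution is the use of (10) in place of the Zoutendijk argument, together with the short derivation of its two inputs. We have not seen this potential used for conjugate gradient methods.

**(4) The exponent in the step length.** In the copy of [8] that we consulted, the denominator of (4) appears as $\|d_k\|_{Q_k}$, without the square. We read this as a misprint for the formula of [5] that is being quoted, because the theorem is false otherwise. Indeed, take $n=1$, $f(x)=x^2/2$, $\mu=1$, $Q_k=1$, $\delta=1/2$ and $x_0=4$. The proof of Lemma 1 does not use the step lengths, so $d_k=-x_k$. The unsquared formula then gives $\alpha_k=2$ and $x_{k+1}=-x_k$, so $|g_k|=4$ for every $k$.

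## References

[1] R. Fletcher, C. M. Reeves: Function minimization by conjugate gradients. *Comput. J.* 7, 149–154 (1964).

[2] G. Zoutendijk: Nonlinear programming, computational methods. In: J. Abadie (ed.), *Integer and Nonlinear Programming*, North-Holland, 37–86 (1970).

[3] M. Al-Baali: Descent property and global convergence of the Fletcher–Reeves method with inexact line search. *IMA J. Numer. Anal.* 5, 121–124 (1985).

[4] Y. H. Dai, Y. Yuan: A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.* 10, 177–182 (1999).

[5] J. Sun, J. Zhang: Global convergence of conjugate gradient methods without line search. *Ann. Oper. Res.* 103, 161–173 (2001).

[6] E. G. Birgin, J. M. Martínez: A spectral conjugate gradient method for unconstrained optimization. *Appl. Math. Optim.* 43, 117–128 (2001).

[7] L. Zhang, W. Zhou, D. Li: Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search. *Numer. Math.* 104, 561–572 (2006).

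[8] S.-Q. Du, Y.-Y. Chen: Global convergence of a modified spectral FR conjugate gradient method without line search. *International Journal of Nonlinear Science* (accepted 9 May 2007).

[9] H. Sato: A Dai–Yuan-type Riemannian conjugate gradient method with the weak Wolfe conditions. arXiv:1405.4371 (2014).

[10] L. R. Lucambio Pérez, L. F. Prudente: On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617 (2026).

[11] W. Cheng: A two-term PRP-based descent method. *Numer. Funct. Anal. Optim.* 28, 1217–1230 (2007).

[12] P. Wolfe: Convergence conditions for ascent methods. *SIAM Rev.* 11, 226–235 (1969).

[13] J. Tong: Kummer's test gives characterizations for convergence or divergence of all positive series. *Amer. Math. Monthly* 101, 450–452 (1994).
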